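# Sensor Selection for Event Detection: A Short Proof of NP Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the complexity of choosing $p$ of $n$ sensors to test between two Gaussian hypotheses. Bajović, Sinopoli and Xavier proved that maximizing the Kullback-Leibler or the Chernoff distance over such choices is NP hard, even with known means and a common covariance. We give a simpler proof. From an exact cover instance we build a network in which every selection is of one of two kinds: either all interference cancels in the sum of the readings, or one interferer looks exactly like the event. Each case takes one line of algebra. The same two lines rule out any constant or exponential approximation factor, unless P = NP.

**Keywords:** sensor selection, event detection, NP hardness, exact cover, Kullback-Leibler distance, Chernoff distance

## I. Introduction

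When sensor noises are correlated, the value of a sensor depends on which others are active, because their noises may cancel. This makes sensor selection computationally hard, and it also suggests a direct way to prove so.

**Problem statement.** A network of $n$ sensors observes a Gaussian vector whose distribution depends on whether an event has occurred. Only $p$ sensors may report. They are chosen to maximize the Kullback-Leibler (KL) or the Chernoff (C) distance between the two distributions of the reported data. The main theorem of Bajović, Sinopoli and Xavier [1, Theorem 1] states that both problems are NP hard. Our question is: *How little is needed to prove this theorem?*

**Contributions.** We prove the theorem in full. The only complexity result we use is the NP completeness of exact cover by 3-sets [2]. As in [1], the means are $\mathbf 0$ and $\mathbf 1$, and the covariance has polynomially bounded integer entries.

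The proof in [1] reduces from the clique problem. It must show that a clique is the unique maximizer of $\mathbf 1^\top X^{-1}\mathbf 1$ over a family of diagonally dominant matrices $X$. For this it uses the nonnegativity of inverses of M-matrices, the convexity and gradient of the objective, and a rank-two computation with the matrix inversion lemma.

Our instances need none of these steps. For a good selection, $\mathbf 1$ is an eigenvector of the selected covariance. For a bad selection, that covariance dominates $\mathbf 1\mathbf 1^\top$. The resulting values are far apart, so there is no equality case to analyze, and hardness of approximation follows too.

**Review of existing work on hardness of selection.** The closest earlier argument is Natarajan's reduction from exact cover to sparse regression [3]. We take from it the source problem and the use of an uncovered element. Sparse regression has an objective of the same form as ours, and reference [4, Theorem 4] uses this link to obtain hardness when singular matrices are allowed. A self-contained proof along that route has three parts:

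1. the reduction of [3];
2. the translation from residuals to our objective;
3. a perturbation with an error estimate, because the Gram matrix in [3] can be singular, whereas a covariance in [1] must be positive definite.

Our construction is positive definite from the start and is evaluated directly.

Two other ingredients have precedents. Matrices of the form "identity plus Gram matrix" are used to test for a zero sum in cardinality-constrained quadratic optimization [5] and, with rank one, in a weak NP hardness proof for portfolios [6, Theorem 6]. Reference [7] scales an exact cover instance to prove that sensor selection for Kalman filtering is inapproximable, and Section IV follows that idea.

Data selection for binary tests was studied before [1] by Sestok [8]. Reference [9] proves NP hardness for the Neyman-Pearson and Bayes criteria. Reference [10] proves NP hardness for the objective $\mathbf 1^\top X^{-1}\mathbf 1$, viewed as a diversity measure, by an argument involving Neumann series. Our descriptions of [3], [5] and [9] are from memory.

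**Paper organization.** Section II gives the model and the theorem. Section III contains the proof. Section IV states further consequences, and Section V concludes. The Appendix proves those consequences and revisits the instances of [1]. It is not needed for the main theorem.

## II. Problem model: Statement of the hardness theorem

### A. Problem model

Under hypothesis $H_i$, $i=0,1$, the vector of readings is $x\sim\mathcal N(m_i,S_i)$, with $S_i$ positive definite. A *selection* is a set $T\subset\{1,\dots,n\}$ of size $p<n$. We write $v_T$ and $S_T$ for the subvector and the principal submatrix indexed by $T$. In the notation of [1], these are $E^\top v$ and $E^\top SE$. The all-ones vector of any length is $\mathbf 1$.

Let $f_i$ be the density of $x_T$ under $H_i$. The two criteria are
$$
D_{\rm KL}=\int f_1\log\frac{f_1}{f_0},\qquad D_{\rm C}=\max_{s\in[0,1]}\Big(-\log\int f_1^sf_0^{1-s}\Big).
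$$

### B. Formulation of the optimization problems

Each mean is known to lie in an ellipsoid
$$
\mathcal E_i=\{m:\ (m-\widehat m_i)^\top S_i^{-1}(m-\widehat m_i)\le 1/k_i\},\qquad k_i\in(0,+\infty].
$$
Thus $k_i=+\infty$ means that $m_i=\widehat m_i$ is known exactly. The problems of [1] are
$$
\max_{|T|=p}\ \min_{m_0\in\mathcal E_0,\,m_1\in\mathcal E_1}D_{\rm KL}, \tag{1}
$$
$$
\max_{|T|=p}\ \min_{m_0\in\mathcal E_0,\,m_1\in\mathcal E_1}D_{\rm C}. \tag{2}
$$

**Equal covariances.** Let $S_0=S_1=S$ and $d=m_1-m_0$, and define
$$
q(T,d)=d_T^\top S_T^{-1}d_T .
$$
The log-likelihood ratio is $L=d_T^\top S_T^{-1}\big(x-\tfrac12(m_0+m_1)\big)_T$. It has distribution $\mathcal N(q/2,q)$ under $H_1$ and $\mathcal N(-q/2,q)$ under $H_0$. Since $D_{\rm KL}=\mathbb E_1L$ and $\int f_1^sf_0^{1-s}=\mathbb E_0e^{sL}=e^{-s(1-s)q/2}$, we obtain the standard formulas
$$
D_{\rm KL}=\tfrac12\,q(T,d),\qquad D_{\rm C}=\tfrac18\,q(T,d). \tag{3}
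$$

**Theorem 1 ([1]).** *Problems (1) and (2) are both NP hard, and they remain so when restricted to $k_0=k_1=+\infty$ and $S_0=S_1$.*

## III. Proof of NP hardness: Reduction from exact cover

We start from the following NP complete problem [2, problem SP2].

**X3C: Exact cover by 3-sets.** "Given a set $U$ of $3p$ elements and three-element subsets $C_1,\dots,C_n$ of $U$, determine whether $p$ of these subsets partition $U$."

We may assume $2\le p<n$, since the other cases are trivial. By counting, any $p$ triples either partition $U$ or miss one of its elements.

**The network.** There is one sensor for each triple. For each $u\in U$, define $b_u\in\mathbb Z^n$ by
$$
(b_u)_i=\begin{cases}1-p,&u\in C_i,\\ 1,&u\notin C_i.\end{cases}
$$
For an integer $t\ge1$, set
$$
\widehat m_0=\mathbf 0,\qquad \widehat m_1=\mathbf 1,\qquad S_0=S_1=S=\frac1t\,I+t\sum_{u\in U}b_ub_u^\top . \tag{4}
$$
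The first term of $S$ is positive definite and the others are positive semidefinite, so $S$ is positive definite. Theorem 1 needs only $t=1$; larger values are used in Section IV.

Intuitively, the event adds $1$ to every reading, and each element $u$ is an independent interferer that reaches sensor $i$ with gain proportional to $(b_u)_i$.

**Lemma 2.** *Let $T$ be a selection in the network (4), and let $q=\mathbf 1^\top S_T^{-1}\mathbf 1$.*

1. *If the triples $C_i$, $i\in T$, partition $U$, then $q=tp$.*
2. *Otherwise, $q\le 1/t$.*

*Proof.* 1) Each $(b_u)_T$ has one entry equal to $1-p$ and $p-1$ entries equal to $1$, so it is orthogonal to $\mathbf 1$. Hence
$$
S_T\mathbf 1=\tfrac1t\mathbf 1,\qquad\text{and so}\qquad q=t\,\mathbf 1^\top\mathbf 1=tp .
$$

2) Some element $u$ lies in none of the selected triples, so $(b_u)_T=\mathbf 1$. Put $w=S_T^{-1}\mathbf 1$. Keeping only the term of (4) that belongs to this $u$ gives
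$$
q=w^\top S_Tw\ \ge\ t\,(\mathbf 1^\top w)^2=t\,q^2 .
$$
Hence $q\le1/t$. ∎

*Proof of Theorem 1.* Take $t=1$ and $k_0=k_1=+\infty$. The instance (4) is computable in polynomial time. By (3) and Lemma 2, if an exact cover exists, the optimal values of (1) and (2) are $p/2$ and $p/8$. If none exists, they are at most $1/2$ and $1/8$. Since $p\ge2$, solving either problem decides X3C. ∎

For $t=1$, the entries $S_{ij}=\delta_{ij}+p^2|C_i\cap C_j|-3p$ are integers of magnitude at most $3p^2$. The problems are therefore NP hard in the strong sense.

## IV. Consequences: Approximation, uncertain means and error probability

The algorithms of [1] perform well in simulations but come without a worst-case guarantee. Increasing $t$ shows that no useful guarantee is possible on general instances, whatever the size of the uncertainty regions. It also shows that the difficulty persists when the KL and C distances are replaced by the error probability itself.

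For known means, let $P_{\rm e}(T)$ be the error probability of the Bayes test based on $x_T$, with equal priors. The next result is proved in Appendix A.

**Theorem 3.** *The following hold even when $S_0=S_1$.*

1. *Fix $k_0,k_1\in(0,+\infty]$ and a positive integer $c$. Unless P = NP, no polynomial time algorithm for (1), or for (2), always returns a selection whose value is at least $2^{-n^c}$ times the optimum.*
2. *Fix $\eta\in(0,1/4)$ and let the means be known. It is NP hard to distinguish instances in which some selection has $P_{\rm e}\le\eta$ from instances in which every selection has $P_{\rm e}\ge\frac12-\eta$.*

The clique instances of [1] have two features that lie outside the statement of Theorem 1 and that we do not claim for (4). Their covariances have bounded condition number, and $p$ equals the clique size, which matters in parameterized complexity. For readers who need these features, Appendix B gives a short analysis of those instances as well.

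## V. Conclusions

We gave a short proof that KL and Chernoff sensor selection are NP hard. In the network we constructed, an exact cover cancels every interferer, and any other selection leaves an interferer with the same signature as the event. This dichotomy replaces the extremal matrix lemma of the original proof. It also gives hardness of approximation, with or without uncertainty in the means.

## Appendix

### A. Proof of Theorem 3

We first prove claim 1). For a selection $T$, define the seminorm $\|v\|_T=\sqrt{q(T,v)}$ on $\mathbb R^n$. Given $v$, let $w\in\mathbb R^n$ equal $S_T^{-1}v_T$ on $T$ and zero elsewhere. The Cauchy-Schwarz inequality gives
$$
\|v\|_T^2=w^\top v\le\sqrt{w^\top Sw}\,\sqrt{v^\top S^{-1}v}=\|v\|_T\sqrt{v^\top S^{-1}v}.
$$
Thus $\|m_i-\widehat m_i\|_T\le k_i^{-1/2}$ for every $m_i\in\mathcal E_i$.

Put $\rho=k_0^{-1/2}+k_1^{-1/2}$ and fix an integer $t_0>(1+\rho)^2$. Use the instance (4) with $t=t_02^{n^c}$, which has polynomial bit length. Let $Q(T)$ be the minimum of $\|m_1-m_0\|_T^2$ over $\mathcal E_0\times\mathcal E_1$. By (3), the objectives of (1) and (2) are $Q(T)/2$ and $Q(T)/8$.

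If $T$ is an exact cover, Lemma 2 and the triangle inequality give
$$
\|m_1-m_0\|_T\ge\sqrt{tp}-\rho\ge1
$$
for all admissible means, so $Q(T)\ge1$. If $T$ is not an exact cover, evaluating at the centers of the ellipsoids gives $Q(T)\le1/t<2^{-n^c}$. An algorithm with the stated guarantee must therefore return an exact cover whenever one exists. Checking its output decides X3C.

We now prove claim 2). The Bayes test compares $L$ with zero. By the distribution of $L$ found in Section II-B, $P_{\rm e}(T)=\Phi(-\sqrt q/2)$, where $\Phi$ is the standard normal distribution function. By Lemma 2, an exact cover has $P_{\rm e}\le\Phi(-\sqrt t/2)$, and every other selection has $P_{\rm e}\ge\Phi\big(-1/(2\sqrt t)\big)$. These bounds tend to $0$ and $1/2$ as $t$ grows, so a constant $t$ depending only on $\eta$ suffices. ∎

### B. Short analysis of the clique instances of [1]

Let $A$ be the adjacency matrix of a simple graph on $n$ vertices. Reference [1] takes $S=2nI-A$ and $d=\mathbf 1$. Its key lemma states that $q(T,\mathbf 1)\le p/(2n-p+1)$, with equality exactly when $T$ is a clique. We derive this from the classical walk expansion of the inverse, as used by Katz [11].

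The row sums of $A$ and of $A_T$ are less than $n$, so their eigenvalues lie in $(-n,n)$. Hence $S$ is positive definite, and the geometric series for $S_T^{-1}$ converges. The number $\mathbf 1^\top A_T^\ell\mathbf 1$ counts the walks of length $\ell$ inside $T$. There are $p$ starting points and at most $p-1$ choices at each step, so
$$
q(T,\mathbf 1)=\sum_{\ell\ge0}\frac{\mathbf 1^\top A_T^\ell\mathbf 1}{(2n)^{\ell+1}}\le\sum_{\ell\ge0}\frac{p(p-1)^\ell}{(2n)^{\ell+1}}=\frac p{2n-p+1}.
$$
If $T$ is a clique, equality holds in every term. Otherwise the term $\ell=1$ is strictly smaller. ∎
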